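\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{A mean ergodic theorem for optimal control:\\ uniform value for weakly almost periodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control problems whose running cost is integrated against an almost translation invariant probability measure on $\R_+$. Outside the ergodic case, the usual existence theorems for the limit value and the uniform value rest on equicontinuity on a compact state space. We show that weak compactness is enough: the general uniform value exists at each initial state of a weakly almost periodic control system. For controls in a compact convex subset of $\R^p$, and with no controllability assumption, this covers (i) all bilinear systems of contractions with bounded control operators on a separable reflexive Banach space, for weakly continuous costs and, in Hilbert space, for quadratic tracking costs; (ii) all Lipschitz control-affine systems that preserve a finite measure on a compact set, run in open loop from an absolutely continuous initial law, for continuous costs. The near-optimal control is random in general, and can be taken pure for Ces\`aro and Abel means. Linearity cannot be dropped from (i): we construct a nonlinear nonexpansive problem in Hilbert space, with a linear cost, that has no limit value. Finally, we prove existence under a single weak compactness condition that holds both for weakly almost periodic systems with continuous costs and for compact nonexpansive problems.
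\end{abstract}

\section{Introduction}

Let $U$ be a nonempty compact convex subset of $\R^p$, and let $\U$ be the set of measurable controls $u:\R_+\to U$. Consider a control system
\begin{equation}\label{eq:sys}
y'(t)=f\big(y(t),u(t)\big),\qquad y(0)=y_0,
\end{equation}
whose state may be a point of $\R^d$, a vector of a Banach space or a probability law. Write $S^u_ty_0$ for its solution, and let $g$ be a running cost, bounded on an invariant set containing $y_0$. An \emph{evaluation} is a probability measure $\theta$ on $\R_+$. It determines a cost and a value,
\begin{equation}\label{eq:value}
\gamma_\theta(y_0,u)=\int_{\R_+} g(S_t^uy_0)\,d\theta(t),\qquad V_\theta(y_0)=\inf_{u\in\U}\gamma_\theta(y_0,u).
\end{equation}
The basic examples are the Ces\`aro mean $\bar\theta_T$, which is uniform on $[0,T]$, and the Abel mean, which has density $\rho e^{-\rho t}$. There are two long-run questions. Does $V_\theta(y_0)$ converge as $\theta$ becomes almost invariant under translations? If it does, is there one control that is nearly optimal for all such $\theta$? When both answers are positive, the problem has a \emph{general uniform value}.

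Quincampoix and Renault \cite{QR} treated Ces\`aro means without any ergodicity or controllability. They assumed that the system has a compact invariant set in $\R^d$ and is nonexpansive:
\begin{equation}\label{eq:nonexp}
\sup_{a\in U}\inf_{b\in U}\big\langle y_1-y_2,\,f(y_1,a)-f(y_2,b)\big\rangle\le0\quad\text{for all }y_1,y_2 .
\end{equation}
In that setting, Li, Quincampoix and Renault \cite{LQR} proved convergence for general evaluations, and Li \cite{Li} obtained the general uniform value by randomizing the control. Related theorems on dynamic programming, gambling houses and control are in \cite{R11,R14,BQR,VZ,RV}. They all require some family of value functions to be precompact for the uniform norm. Renault \cite{R14} showed, in discrete time, that such precompactness is equivalent to uniform convergence of the values. Without it, the linear programming approach \cite{BG} gives upper and lower bounds on the limit points.

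This leaves out some of the most familiar nonexpansive dynamics. A controlled Schr\"odinger equation is an isometry of a Hilbert space, but its trajectories need not be precompact. The same holds for the Liouville equation of an incompressible flow. In the absence of control, von Neumann's mean ergodic theorem handles both equations with no compactness at all. We ask whether that theorem survives the presence of a controller.

\bigskip

We prove that it does. Theorem \ref{thm:main} gives the general uniform value at each initial state of a \emph{weakly almost periodic} system, that is, a system whose solution maps have only continuous pointwise limits. It has two main applications.
\begin{itemize}
\item Bilinear systems of contractions on a separable reflexive space, with bounded control operators (Theorem \ref{thm:bilinear}). In a Hilbert space, the contraction hypothesis is exactly (\ref{eq:nonexp}). The cost may be weakly continuous or of tracking type.
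\item Nonlinear control-affine systems that preserve a finite measure on a compact set, run in open loop from a random initial state with a density (Theorem \ref{thm:liouville}). These systems may be chaotic. The same theorem covers systems that depend on an unobserved random parameter and are nonexpansive under each control.
\end{itemize}
To our knowledge, even the convergence of the Ces\`aro values is new in both cases. The earlier work on ensembles that we know concerns a fixed horizon \cite{BBFR,Sc}, or turnpike properties of linear-quadratic problems under additional hypotheses \cite{HLZ}. Our convergence is pointwise in the initial state. It need not be uniform (Example \ref{ex:trap}), which is why the precompactness criteria above do not apply.

In view of Baillon's nonlinear ergodic theorem \cite{Ba,BB}, one might expect (\ref{eq:nonexp}) to suffice on bounded subsets of a Hilbert space, at least for linear costs. Theorem \ref{thm:counter} shows that it does not. What our systems share with those of \cite{Li} is a weak compactness property of the costs, and Theorem \ref{thm:common} shows that this property alone yields the general uniform value.

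The proof of the main theorem starts from an invariant limit of occupation measures, as in \cite{BQR,VZ,RV}. In the compact theory, one then moves close to the support of this measure and imitates a stationary trajectory. Here one can only get \emph{weakly} close. The error may have a norm of order one, and a control can make it visible later. The key point is that a stationary random control cannot do so with a significant frequency: its average cost converges uniformly in the initial state, to a weakly continuous function. We prove this by adapting the ergodic theorems of Eberlein \cite{Eb} and of Beck and Schwartz \cite{BS}.

\bigskip

Section \ref{sec:prelim} contains the definitions. Section \ref{sec:results} states the results, with examples and consequences for other criteria. The proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

For a metric space $X$, we write $\Delta(X)$ for the Borel probability measures on $X$, with the topology of weak convergence. Continuous functions carry the supremum norm. For a signed measure, $\|\cdot\|$ is the total variation norm.

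\begin{definition}[\cite{LQR}]
The \textbf{$s$-total variation} of an evaluation $\theta$ is $TV_s(\theta)=\sup_Q|\theta(Q)-\theta(Q+s)|$, where $Q$ ranges over the Borel subsets of $\R_+$. We put $\tau(\theta)=\sup_{0\le s\le1}TV_s(\theta)$.
\end{definition}

The convolution $\theta*\delta_s$ is $\theta$ delayed by $s$. It is carried by $[s,\infty)$ and gives mass $\theta(Q)$ to $Q+s$, so $\|\theta-\theta*\delta_s\|=2TV_s(\theta)$. Consequently, for all evaluations $\theta$ and $\mu$,
\begin{equation}\label{eq:tau}
\|\theta-\theta*\delta_s\|\le2\lceil s\rceil\tau(\theta),\qquad \tau(\theta*\mu)\le\tau(\theta),\qquad\tau(\bar\theta_T)\le1/T .
\end{equation}
In particular, ``$\tau(\theta)\to0$'' is the regularity condition of \cite{LQR,Li}. By dominated convergence,
\begin{equation}\label{eq:conv}
\|\theta-\theta*\mu\|\longrightarrow0\quad\text{as }\tau(\theta)\to0,\quad\text{for each fixed evaluation }\mu .
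\end{equation}
Since $|\gamma_\theta-\gamma_{\theta'}|\le\|g\|_\infty\|\theta-\theta'\|$, we may replace $\theta$ by $\theta*\mu$ in any limit of costs as $\tau(\theta)\to0$.

We give $\U$ the weak-$*$ topology of $L^\infty$, for which it is compact and metrizable. The shift is $\sigma_su=u(s+\cdot)$. The concatenation $w\oplus_su$ equals $w$ on $[0,s)$ and $u(\cdot-s)$ afterwards.

\begin{definition}\label{def:wap}
A \textbf{control system} on a compact metric space $Y$ is a continuous map $(t,u,y)\mapsto S_t^uy$ from $\R_+\times\U\times Y$ to $Y$ such that $S_0^u$ is the identity, $S_t^u$ depends only on $u|_{[0,t]}$, and $S^u_{s+t}=S_t^{\sigma_su}\circ S_s^u$.

It is \textbf{weakly almost periodic} if every sequence of maps $S_{t_n}^{u_n}$ has a subsequence that converges pointwise on $Y$ to a continuous map.
\end{definition}

The term comes from topological dynamics \cite{Eb,EN}. Asking for uniform convergence of the subsequence would amount to equicontinuity.

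In the applications, $Y$ carries a weak topology, for which the norm is not continuous. The next definition allows the cost to depend on the norm nonetheless.

\begin{definition}
A cost $g:Y\to\R$ is \textbf{admissible} if $g(y)=G(y,N(y))$, where $N:Y\to[0,\varrho]$ is Borel and nonincreasing along every trajectory, and $G:Y\times[0,\varrho]\to\R$ is continuous and nondecreasing in its second argument.
\end{definition}

Every continuous cost is admissible. A \emph{random control} is a probability $P\in\Delta(\U)$, and its cost is $\gamma_\theta(y,P)=\int\gamma_\theta(y,u)\,dP(u)\ge V_\theta(y)$.

\begin{definition}\label{def:guv}
The problem has a \textbf{general uniform value at $y_0$} if the limit $V^*(y_0)=\lim_{\tau(\theta)\to0}V_\theta(y_0)$ exists and, for every $\eps>0$, there are a random control $P$ and $\eta>0$ such that
\[
\gamma_\theta(y_0,P)\le V^*(y_0)+\eps\qquad\text{whenever }\tau(\theta)\le\eta .
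\]
\end{definition}

This is the notion of \cite{Li}, except that $\eta$ may depend on $y_0$.

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Consider a weakly almost periodic control system on $Y$ with an admissible cost $g$. Let $y_0\in Y$ and $\eps>0$.
\begin{enumerate}
\item[(a)] The problem has a general uniform value at $y_0$, and
\begin{equation}\label{eq:formula}
V^*(y_0)=\sup_{\theta\in\Delta(\R_+)}\ \inf_{s\ge0}\ V_{\theta*\delta_s}(y_0).
\end{equation}
\item[(b)] Some pure control $u\in\U$ satisfies $\limsup_{T\to\infty}\gamma_{\bar\theta_T}(y_0,u)\le V^*(y_0)+\eps$.
\item[(c)] If $g$ is continuous, there are a random control $P$ and a function $H\in C(Y)$ such that $H(y_0)\le V^*(y_0)+\eps$ and
\[
\sup_{y\in Y}\big|\gamma_\theta(y,P)-H(y)\big|\longrightarrow0\qquad\text{as }\tau(\theta)\to0 .
\]
\end{enumerate}
\end{theorem}

Formula (\ref{eq:formula}) is the one found in \cite{R14,LQR} under uniform convergence. The proof also expresses $V^*(y_0)$ as a minimum over invariant measures; see (\ref{eq:min}).

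\begin{remark}
A convex continuous control cost $\ell(u(t))$ can be added in (a) and (b), if $\theta$ ranges over evaluations with a density. To see this, replace $U$ by the compact convex set $\{(a,b):a\in U,\ \ell(a)\le b\le\max\ell\}$, and add a coordinate $x\in[\min\ell,\max\ell]$ with $x'=b-x$. The enlarged system is weakly almost periodic, and $g(y)+x$ is admissible. The average of $b-x$ over any interval of length $T$ is $O(1/T)$. By (\ref{eq:conv}) with $\mu=\bar\theta_T$, it follows that $\int(b-x)\,d\theta\to0$ as $\tau(\theta)\to0$, uniformly in the control.
\end{remark}

\subsection{Bilinear systems in infinite dimension}

\begin{theorem}\label{thm:bilinear}
Let $E$ be a separable reflexive real Banach space. Let $A$ generate a $C_0$-semigroup on $E$, and let $B_1,\dots,B_p$ be bounded operators. Assume that $A+\sum_ia_iB_i$ generates a contraction semigroup for each $a\in U$. Let $Y=\{\|y\|\le\varrho\}$, with the weak topology. Then the mild solutions of
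\[
y'(t)=Ay(t)+\sum_{i=1}^pu_i(t)B_iy(t)
\]
form a weakly almost periodic control system on $Y$. Hence Theorem \ref{thm:main} applies to every cost $g(y)=G(y,\|y\|)$ such that $G$ is continuous on $Y\times[0,\varrho]$ and nondecreasing in its second argument.
\end{theorem}

In a Hilbert space, the assumption says that each $A+\sum_i a_iB_i$ is dissipative. This is equivalent to (\ref{eq:nonexp}) on the domain of $A$: take $y_2=0$ for one implication and $b=a$ for the other. The admissible costs include $\langle y,Cy\rangle$ with $C$ compact, and the tracking cost $\|y-y_d\|^2=\|y\|^2-2\langle y,y_d\rangle+\|y_d\|^2$. Two examples on $\R^d$ are
\[
i\psi_t=(-\Delta+V)\psi+u(t)\,b(x)\psi,\qquad\qquad w_{tt}=\Delta w-w-u(t)\,b(x)^2w_t ,
\]
where $U=[0,1]$, $b$ is real and bounded, and $-\Delta+V$ is self-adjoint. Nothing is assumed about the spectrum.

For weakly continuous costs, part (c) of Theorem \ref{thm:main} is a robustness statement. With one threshold $\eta$, the control designed for $y_0$ guarantees $V^*(y_0)+2\eps$ on a whole weak neighbourhood of $y_0$ in $Y$. So it tolerates errors of order one in all but finitely many modes of the initial state.

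\begin{example}\label{ex:trap}
The convergence of $V_\theta$ need not be uniform on $Y$. Let $E=L^2(\R)\oplus\R$, $\chi=1_{[0,1]}$, $U=[0,1]$, and
\[
e^{tA}(v,c)=(v(\cdot-t),c),\qquad B(v,c)=(-c\chi,\langle v,\chi\rangle),\qquad g(v,c)=-c .
\]
From $y_n=(\chi(\cdot+n),0)$, the control has no effect before time $n-1$. Thus $V_{\bar\theta_T}(y_n)=0$ for $T\le n-1$. On the other hand, switching the control on for a short fixed duration at time $n$ leaves $c$ at a level $c_0>0$ forever, with $c_0$ independent of $n$. Thus $V^*(y_n)\le-c_0$. Since $y_n\rightharpoonup0$ and $V^*(0)=0$, the function $V^*$ is not weakly continuous.
\end{example}

Linearity in the state cannot be dropped, even for a linear cost.

\begin{theorem}\label{thm:counter}
There are a separable Hilbert space $E$, a map $f:E\times[0,1]\to E$, a continuous linear cost $g$ and a point $y_0$ with the following properties. The map $f$ is affine in $a$ and globally Lipschitz in $y$, and
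\[
f(0,a)=0,\qquad\big\langle y_1-y_2,f(y_1,a)-f(y_2,a)\big\rangle\le0\quad\text{for all }y_1,y_2,a .
\]
In particular, balls centred at $0$ are invariant. Yet $V_{\bar\theta_T}(y_0)$ has no limit as $T\to\infty$.
\end{theorem}

Under each constant control, the average cost of such a system converges, by the nonlinear ergodic theorem \cite{BB}. The divergence is therefore created by the optimization.

\subsection{Measure-preserving systems and unknown models}

Let $X_1$ and $X_2$ be compact subsets of Euclidean spaces, and consider
\begin{equation}\label{eq:skew}
x_1'=f_1(x_1,u),\qquad x_2'=f_2(x_1,x_2,u).
\end{equation}
We assume that $f_1,f_2$ are affine in $u$ and Lipschitz in the state, and that $X=X_1\times X_2$ is invariant. The initial point is random, with law $y_0\in\Delta(X)$, and the control does not depend on its realization. The state $S_t^uy_0$ in (\ref{eq:value}) is now the law of $x(t)$.

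\begin{theorem}\label{thm:liouville}
Assume that:
\begin{enumerate}
\item[(i)] one finite Borel measure $\kappa$ on $X_1$ is preserved by the flow of $f_1(\cdot,a)$ for every $a\in U$, and the first marginal of $y_0$ is absolutely continuous with respect to $\kappa$;
\item[(ii)] $\langle x_2-\bar x_2,\,f_2(x_1,x_2,a)-f_2(x_1,\bar x_2,a)\rangle\le0$ for all $x_1,x_2,\bar x_2,a$.
\end{enumerate}
Then $y_0$ belongs to a compact invariant set $Y\subset\Delta(X)$ on which the system is weakly almost periodic. Hence Theorem \ref{thm:main} applies at $y_0$ to every continuous $g:\Delta(X)\to\R$.
\end{theorem}

The cost may be the expectation of a continuous function of $x(t)$, or the Kantorovich--Rubinstein distance to a target law. There are two extreme cases.

If $X_2$ is a point, (ii) is void. So every divergence-free system of this kind has a general uniform value from every initial density, however fast its trajectories separate.

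If $f_1=0$, then (i) holds with $\kappa$ equal to the law of $x_1$. Now $x_1$ is an unknown parameter of the dynamics, with an arbitrary prior. Trajectories with nearby parameters may drift apart, as rotations with nearby frequencies do.

\subsection{Other optimality criteria}

Abel means are mixtures of Ces\`aro means, so the pure control in Theorem \ref{thm:main}(b) is also $2\eps$-optimal for all small discount rates. As in \cite[Section 3.2]{Li}, it follows that $V^*(y_0)$ equals the undiscounted value $\inf_u\limsup_T\gamma_{\bar\theta_T}(y_0,u)$, and is the vanishing discount limit of the weighted average values. Part (c) lets us go further and treat an initial state chosen by an adversary.

\begin{proposition}\label{prop:worst}
Consider a weakly almost periodic system with a continuous cost, and a nonempty closed set $K\subset Y$. Then
\[
W_\theta=\inf_{P\in\Delta(\U)}\ \max_{y\in K}\ \gamma_\theta(y,P)
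\]
has a limit $W^*$ as $\tau(\theta)\to0$. For each $\eps>0$, one random control $P$ satisfies $\max_{y\in K}\gamma_\theta(y,P)\le W^*+\eps$ for all $\theta$ with $\tau(\theta)$ small enough.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the set of all $H\in C(Y)$ such that $\gamma_\theta(\cdot,P)\to H$ uniformly for some $P$. It is convex, and it is nonempty by Theorem \ref{thm:main}(c). Put $W^*=\inf_{H\in\mathcal H}\max_KH$. The last assertion holds by definition, so it remains to show that $\liminf W_\theta\ge W^*$.

By the minimax theorem, some $\pi\in\Delta(K)$ satisfies $\int H\,d\pi\ge W^*$ for all $H\in\mathcal H$. Lift the system to $\Delta(Y)$ by taking image measures, with the cost $\pi'\mapsto\int g\,d\pi'$. The lifted system is weakly almost periodic, by dominated convergence. Apply Theorem \ref{thm:main}(c) to it at $\pi$, and restrict the uniform limit to Dirac masses. This gives $H\in\mathcal H$ with $\int H\,d\pi\le V^*(\pi)+\eps$. Hence $V^*(\pi)\ge W^*$. Finally, $W_\theta\ge V_\theta(\pi)\to V^*(\pi)$.
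\end{proof}

\subsection{A common generalization with the compact nonexpansive case}

Condition (\ref{eq:nonexp}) allows a trajectory to be imitated with a different control, which Definition \ref{def:wap} does not. The following formulation covers both mechanisms.

Let $Y$ be a compact metric space and $g\in C(Y)$. Let $\T\subset C(\R_+,Y)$ be a set of trajectories that is compact for locally uniform convergence and stable under shifts and concatenation. Assume that $\T(y)=\{\xi\in\T:\xi(0)=y\}$ is nonempty for each $y$. Put $\gamma_\theta(\xi)=\int g(\xi(t))\,d\theta(t)$ and $V_\theta(y)=\min_{\T(y)}\gamma_\theta$. A random control at $y_0$ now means a probability on $\T(y_0)$.

\begin{theorem}\label{thm:common}
Assume that for each $\xi\in\T$ there is a continuous $\varphi:\R_+\times Y\to\R$ such that:
\begin{enumerate}
\item[(W1)] $\varphi(t,\xi(0))=g(\xi(t))$ for all $t$;
\item[(W2)] for each $y\in Y$, some $\zeta\in\T(y)$ satisfies $g(\zeta(t))\le\varphi(t,y)$ for all $t$;
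\item[(W3)] $\{\varphi(t,\cdot):t\ge0\}$ is relatively weakly compact in $C(Y)$.
\end{enumerate}
Then the problem has a general uniform value at every $y_0\in Y$.
\end{theorem}

For a weakly almost periodic system, take $\varphi(t,y)=g(S_t^uy)$, where $u$ generates $\xi$. For a compact nonexpansive problem, take $\varphi(t,y)=g(\xi(t))+\omega(|y-\xi(0)|)$, where $\omega$ is a modulus of continuity of $g$. Remark \ref{rem:recover} gives the details, and so a short proof of the existence results of \cite{LQR,Li} for those problems.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

We use three classical facts about a Banach space $F$.
\begin{itemize}
\item A subset of $F$ is relatively weakly compact if and only if each of its sequences has a weakly convergent subsequence (Eberlein--\v Smulian).
\item The closed convex hull of such a set is weakly compact (Krein--\v Smulian).
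\item If $\mathcal K\subset F$ is weakly compact and convex and $\nu$ is a probability, then the $\mathcal K$-valued elements of the Bochner space $L^1(\nu;F)$ form a weakly compact set (Diestel \cite{Di}).
\end{itemize}

The next lemma is a version of the random ergodic theorem of \cite{BS} for the nonreflexive space $C(Z)$ and for general evaluations. Its proof follows Eberlein's method.

\begin{lemma}\label{lem:ergodic}
Let $S$ be a weakly almost periodic control system on a compact metric space $Z$, and let $G\in C(Z)$. Let $\nu\in\Delta(\U)$ be invariant under all shifts. Put
\[
A_\theta(u)=\int_{\R_+} G\circ S_t^u\,d\theta(t)\ \in C(Z).
\]
Then there is a Borel map $h:\U\to C(Z)$ such that:
\begin{enumerate}
\item[(i)] $\int\|A_\theta(u)-h(u)\|\,d\nu(u)\to0$ as $\tau(\theta)\to0$;
\item[(ii)] $\|A_{\bar\theta_T}(u)-h(u)\|\to0$ as $T\to\infty$, for $\nu$-almost every $u$.
\end{enumerate}
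\end{lemma}

\begin{proof}
A bounded sequence in $C(Z)$ that converges pointwise to a continuous function converges weakly, by dominated convergence. So $\{G\circ S_t^u:t\ge0,\ u\in\U\}$ is relatively weakly compact, and its closed convex hull $\mathcal K$ is weakly compact. Each $A_\theta$ is a continuous map from $\U$ to $\mathcal K$. By Diestel's theorem, a subsequence of $(A_{\bar\theta_n})_{n\in\mathbb N}$ converges weakly in $L^1(\nu;C(Z))$ to some $h$. We write $\|\cdot\|_1$ for the norm of this space.

Since $\nu$ is invariant, the formula
\[
(L_s\phi)(u)=\phi(\sigma_su)\circ S_s^u
\]
defines a linear contraction $L_s$ of $L^1(\nu;C(Z))$. The identity $S_{s+t}^u=S_t^{\sigma_su}\circ S^u_s$ gives $L_sA_\theta=A_{\theta*\delta_s}$. Hence $\|L_sA_{\bar\theta_n}-A_{\bar\theta_n}\|_1\le2s\|G\|/n$. Passing to the weak limit, we get $L_sh=h$ for every $s\ge0$.

Fix $\alpha>0$. By Mazur's lemma, there is a finite convex combination $\mu=\sum_jc_j\bar\theta_j$ such that $\|A_\mu-h\|_1\le\alpha$. Applying $L_t$ gives $\|A_{\mu*\delta_t}-h\|_1\le\alpha$ for all $t\ge0$. Integrating in $t$, we obtain
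\[
\|A_{\mu*\theta}-h\|_1\le\alpha\qquad\text{for every evaluation }\theta .
\]
By (\ref{eq:conv}), $\limsup_{\tau(\theta)\to0}\|A_\theta-h\|_1\le\alpha$. This proves (i).

For (ii), put $D(u)=\|A_\mu(u)-h(u)\|$ and $\beta_n=\frac1n\sum_{k=0}^{n-1}\delta_k$. For almost every $u$, we have $(L_kh)(u)=h(u)$ for all $k\in\mathbb N$, and therefore
\[
\|A_{\mu*\beta_n}(u)-h(u)\|\le\frac1n\sum_{k=0}^{n-1}D(\sigma_ku).
\]
Since $\bar\theta_j=\bar\theta_1*\beta_j$, we have $\mu*\beta_n=\bar\theta_n*\sum_jc_j\beta_j$. So $\|\mu*\beta_n-\bar\theta_n\|\to0$ by (\ref{eq:conv}). Birkhoff's theorem now gives
\[
\int\limsup_{n\to\infty}\|A_{\bar\theta_n}(u)-h(u)\|\,d\nu(u)\le\int D\,d\nu\le\alpha .
\]
As $\alpha$ is arbitrary and $\|\bar\theta_T-\bar\theta_{\lfloor T\rfloor}\|\to0$, (ii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Part A bounds the values from below by the cost of an invariant measure. Part B turns any such measure into a control starting from $y_0$. Part C draws the conclusions.

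Let $Z=Y\times[0,\varrho]$. Extend the system to $Z$ by freezing the last coordinate: $S_t^u(y,r)=(S_t^uy,r)$. The extension is weakly almost periodic. Define
\[
R=\big\{\big(S_t^uy_0,N(S_t^uy_0)\big):t\ge0,\ u\in\U\big\}\subset Z,\qquad\Theta_s(u,z)=(\sigma_su,S_s^uz).
\]
Let $\mathcal M$ be the set of probabilities on $\U\times Z$ that are invariant under every $\Theta_s$ and carried by $\U\times\overline R$. For $m\in\mathcal M$, put $c(m)=\int G(z)\,dm(u,z)$.

\bigskip
\noindent\textbf{Part A.} \emph{Some $m\in\mathcal M$ satisfies $c(m)=\liminf_{\tau(\theta)\to0}V_\theta(y_0)$.}

Choose evaluations $\theta_j$ with $\tau(\theta_j)\to0$, and controls $u_j$, such that $\gamma_{\theta_j}(y_0,u_j)$ tends to this lower limit. Write $y_j(t)=S_t^{u_j}y_0$ and $r_j(t)=N(y_j(t))$. Let $m_j$ be the image of $\theta_j$ under
\[
t\longmapsto\big(\sigma_tu_j,\,y_j(t),\,r_j(t)\big).
\]
Along a subsequence, $m_j$ converges to a probability $m$ carried by $\U\times\overline R$. Since $\int G\,dm_j=\gamma_{\theta_j}(y_0,u_j)$, only the invariance of $m$ remains to be checked.

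The function $r_j$ is nonincreasing, so
\[
\int|r_j(t)-r_j(t+s)|\,d\theta_j(t)=\int r_j\,d(\theta_j-\theta_j*\delta_s)\le\varrho\,\|\theta_j-\theta_j*\delta_s\| .
\]
Let $F$ be a Lipschitz function on $\U\times Z$. The map $\Theta_s$ sends $(\sigma_tu_j,y_j(t),r_j(t))$ to $(\sigma_{t+s}u_j,y_j(t+s),r_j(t))$. Hence
\[
\Big|\int F\circ\Theta_s\,dm_j-\int F\,dm_j\Big|\le\big(\|F\|+\varrho\operatorname{Lip}F\big)\,\|\theta_j-\theta_j*\delta_s\|\longrightarrow0 .
\]
Since $\Theta_s$ is continuous, $m$ is invariant.

\bigskip
\noindent\textbf{Part B.} \emph{For each $m\in\mathcal M$ and $\eps>0$, some random control $P$ satisfies $\limsup_{\tau(\theta)\to0}\gamma_\theta(y_0,P)\le c(m)+\eps$.}

The marginal $\nu$ of $m$ on $\U$ is shift invariant. Let $A_\theta$ and $h$ be given by Lemma \ref{lem:ergodic}. By invariance of $m$, we have $\int A_\theta(u)(z)\,dm(u,z)=c(m)$ for every $\theta$. The convergence in Lemma \ref{lem:ergodic}(i) is uniform in $z$, so
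\[
\int h(u)(z)\,dm(u,z)=c(m).
\]
Thus the pairs $(u,z)$ with $z\in\overline R$ and $h(u)(z)<c(m)+\eps$ form a set of positive $m$-measure.

Fix a countable dense subset of $R$. For each such pair, the function $h(u)$ is continuous, so the same strict inequality holds at some point of that subset. Consequently, there is one point $z_1\in R$ for which
\[
\mathcal E=\{u\in\U:h(u)(z_1)<c(m)+\eps\}
\]
satisfies $\nu(\mathcal E)>0$. Write $z_1=(y_1,N(y_1))$, where $y_1=S_s^wy_0$.

Let $P$ be the law of $w\oplus_su$, where $u$ has law $\nu(\cdot\mid\mathcal E)$. We have $N(S_t^uy_1)\le N(y_1)$, and $G$ is nondecreasing in its second argument. Therefore
\begin{equation}\label{eq:key}
\gamma_{\theta*\delta_s}(y_0,w\oplus_su)=\int G\big(S_t^uy_1,N(S_t^uy_1)\big)\,d\theta(t)\le A_\theta(u)(z_1).
\end{equation}
Average over $u\in\mathcal E$, and use (\ref{eq:conv}) and Lemma \ref{lem:ergodic}(i):
\begin{equation}\label{eq:upper}
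\limsup_{\tau(\theta)\to0}\gamma_\theta(y_0,P)\le\frac1{\nu(\mathcal E)}\int_{\mathcal E}h(u)(z_1)\,d\nu(u)\le c(m)+\eps .
\end{equation}

\bigskip
\noindent\textbf{Part C.} Since $V_\theta(y_0)\le\gamma_\theta(y_0,P)$, Part B gives $\limsup V_\theta(y_0)\le c(m)$ for every $m\in\mathcal M$. Together with Part A, this shows that the limit exists and that
\begin{equation}\label{eq:min}
V^*(y_0)=\min_{m\in\mathcal M}c(m).
\end{equation}
From now on, let $m$ be a minimizer. Then (\ref{eq:upper}) shows that $V^*(y_0)$ is a general uniform value.

We turn to (\ref{eq:formula}). For every $\theta$, the evaluation $\theta*\bar\theta_T$ is a mixture of delays of $\theta$. Hence $\inf_sV_{\theta*\delta_s}(y_0)\le V_{\theta*\bar\theta_T}(y_0)$, and the right side tends to $V^*(y_0)$ as $T\to\infty$, by (\ref{eq:tau}). Conversely, $\tau(\theta*\delta_s)\le\tau(\theta)$ for all $s$, so $\inf_sV_{\theta*\delta_s}(y_0)\to V^*(y_0)$ as $\tau(\theta)\to0$. This proves (a).

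For (b), choose $u\in\mathcal E$ for which Lemma \ref{lem:ergodic}(ii) holds. By (\ref{eq:key}), the pure control $w\oplus_su$ has the required property.

For (c), take $G(y,r)=g(y)$, so that the coordinate $r$ can be dropped. Then
\[
\gamma_{\theta*\delta_s}(y,w\oplus_su)=A_\theta(u)(S_s^wy)\qquad\text{for every }y\in Y .
\]
By Lemma \ref{lem:ergodic}(i), $\gamma_\theta(\cdot,P)$ converges uniformly on $Y$ to the continuous function
\[
H(y)=\frac1{\nu(\mathcal E)}\int_{\mathcal E}h(u)(S_s^wy)\,d\nu(u).
\]
By (\ref{eq:upper}), $H(y_0)\le V^*(y_0)+\eps$. \qed

\subsection{Proofs of Theorems \ref{thm:bilinear} and \ref{thm:liouville}}

\begin{proof}[Proof of Theorem \ref{thm:bilinear}]
The ball $Y$ is weakly compact and metrizable. The mild solution operators $S_t^u$ are linear and satisfy the algebraic identities of Definition \ref{def:wap}.

We first show that, for each $\ell\in E^*$, the map $(t,u)\mapsto(S_t^u)^*\ell$ is continuous in norm. This is a variant of a result of Ball, Marsden and Slemrod \cite{BMS}. By the Dyson series, $(S_t^u)^*\ell$ is the sum of $e^{tA^*}\ell$ and of the terms
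\[
\int_{\R_+^n}u_{i_1}(s_1)\cdots u_{i_n}(s_n)\,k_t(s)\,ds,\qquad n\ge1,\quad1\le i_1,\dots,i_n\le p,
\]
where
\[
k_t(s)=1_{\{s_1<\dots<s_n<t\}}\ e^{s_1A^*}B_{i_1}^*e^{(s_2-s_1)A^*}\cdots B_{i_n}^*e^{(t-s_n)A^*}\ell .
\]
The series converges uniformly for $u\in\U$ and bounded $t$, so it suffices to treat one term. By reflexivity, the adjoint semigroup is strongly continuous. Hence $t\mapsto k_t$ is continuous with values in $L^1(\R_+^n;E^*)$.

If the kernel is a fixed vector times the indicator of a box, the integral factorizes, and it is norm continuous for weak-$*$ convergence of $u$. Such kernels span a dense subspace of $L^1(\R_+^n;E^*)$, and $\U$ is bounded in $L^\infty$. The claim follows. In particular, $(t,u,y)\mapsto\langle\ell,S_t^uy\rangle$ is jointly continuous on $\R_+\times\U\times Y$.

If $u$ is piecewise constant, $S_t^u$ is a product of contractions. Such controls are dense in $\U$, so every $S_t^u$ is a contraction. Thus $S$ is a control system on $Y$. The norm is nonincreasing along trajectories, and it is weakly lower semicontinuous, hence Borel.

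Finally, take any sequence of linear contractions of $E$. By reflexivity and a diagonal argument, a subsequence converges weakly at each point of a countable dense set, and hence at every point. The limit is a linear contraction, so it is weakly continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:liouville}]
Let $\Phi_t^u:X\to X$ be the flow of (\ref{eq:skew}). Since the system is Lipschitz and affine in $u$, the flow is jointly continuous in $(t,u,x)$. So taking image measures defines a control system on $\Delta(X)$. The flow on $X_1$ preserves $\kappa$ for piecewise constant controls, and hence for all controls, by density. By (ii), the map $x_2\mapsto\Phi_t^u(x_1,x_2)$ is $1$-Lipschitz for each $x_1$.

Let $\rho_0$ be the density of the first marginal of $y_0$. Put $\psi(c)=\int(\rho_0-c)_+\,d\kappa$, which tends to $0$ as $c\to\infty$. Let $Y$ be the set of $y\in\Delta(X)$ such that
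\begin{equation}\label{eq:ui}
\int\phi(x_1)\,dy\le c\int\phi\,d\kappa+\psi(c)
\end{equation}
for all $c\ge0$ and all continuous $\phi:X_1\to[0,1]$. This set is closed and invariant, and it contains $y_0$. By approximation, (\ref{eq:ui}) extends to Borel $\phi$. It has two consequences.
\begin{enumerate}
\item[(1)] The first marginal of each $y\in Y$ is absolutely continuous with respect to $\kappa$.
\item[(2)] If $\phi$ is bounded and Borel and $\chi$ is continuous, then $y\mapsto\int\phi(x_1)\chi(x_2)\,dy$ is continuous on $Y$. Indeed, approximate $\phi$ in $L^1(\kappa)$ by uniformly bounded continuous functions. By (\ref{eq:ui}), the corresponding integrals converge uniformly on $Y$.
\end{enumerate}

Now take a sequence $\Phi_n=\Phi_{t_n}^{u_n}$. Pass to a subsequence along which $F(\Phi_n(\cdot,q))$ converges weak-$*$ in $L^\infty(\kappa)$, for all $F$ in a countable dense subset of $C(X)$ and all $q$ in a countable dense subset of $X_2$. Fix such an $F$, with modulus of continuity $\omega$, and let $\phi_q$ be bounded Borel versions of the limits.

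Given $\alpha>0$, choose a finite continuous partition of unity $(\chi_i)$ on $X_2$, subordinate to balls of radius $\alpha$ centred at points $q_i$ of the dense subset. For all $n$ and all $y\in Y$,
\[
\Big|\int F\circ\Phi_n\,dy-\sum_i\int F\big(\Phi_n(x_1,q_i)\big)\chi_i(x_2)\,dy\Big|\le\omega(\alpha).
\]
By (1), the sum converges to $\sum_i\int\phi_{q_i}(x_1)\chi_i(x_2)\,dy$. By (2), this limit is continuous in $y$. Letting $\alpha\to0$, we see that $\int F\circ\Phi_n\,dy$ converges for each $y\in Y$, and that its limit is a uniform limit of continuous functions of $y$. This holds for a dense set of $F$, and $Y$ is compact. Hence $S_{t_n}^{u_n}$ converges pointwise on $Y$ to a continuous map.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

We use a wave that returns at very sparse times. A costly barrier holds it off. The controller can lower the barrier but cannot raise it again for free, and a wave that passes over it causes permanent damage.

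\medskip
\noindent\textbf{The wave.} Let $T_k=4^{k^2}$ for $k\ge1$. Let $\lambda$ be the Riesz product $\prod_k(1+\cos T_kx)\,dx/2\pi$ on the circle $[-\pi,\pi)$; see \cite[Ch.~V, \S7]{Zy}. Its Fourier coefficients $c_n=c_{-n}$ lie in $[0,1]$ and satisfy $c_{T_k}=1/2$. They vanish unless $n$ is a finite sum $\sum_k\epsilon_kT_k$ with $\epsilon_k\in\{-1,0,1\}$. In particular, $c_n=0$ for $4T_k/3<n<2T_{k+1}/3$.

Put $\mu(dx)=2\pi(1-|x|)_+\,\lambda(dx)$ and $M=\mu(\R)$. Integrating against the partial products and passing to the limit gives
\[
b(t):=\int e^{itx}\,d\mu(x)=\sum_{n\in\mathbb Z}c_n\Big(\frac{\sin((t-n)/2)}{(t-n)/2}\Big)^2 .
\]
Hence $0\le b\le M$, and
\begin{equation}\label{eq:wave}
b(t)\ge\frac25\ \text{ if }|t-T_k|\le1,\qquad\quad b(t)\le\frac{16}{T_k}\ \text{ if }3T_k\le t\le\frac{T_{k+1}}3 .
\end{equation}
For the first bound, keep only the term $n=T_k$. For the second, only indices with $|t-n|\ge T_k$ contribute, each by at most $4/(t-n)^2$.

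\medskip
\noindent\textbf{The system.} Regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. Let $\mathbf 1$ be the constant function and $(Av)(x)=ixv(x)$. Then $A$ is bounded and skew-adjoint, $\|\mathbf 1\|^2=M$, and $\langle e^{tA}\mathbf 1,\mathbf 1\rangle=b(t)$. For $y=(v,q,z)\in E=L^2(\mu;\mathbb C)\oplus\R^2$, put $r(y)=(\langle v,\mathbf 1\rangle-q-z)_+$. Consider
\[
v'=Av-r\,\mathbf 1,\qquad q'=r-uq,\qquad z'=r,\qquad u\in[0,1],
\]
with $g(y)=q+z$ and $y_0=(\mathbf 1,M,0)$.

For each value of the control, the vector field is a dissipative linear map minus the gradient of the convex function $r^2/2$. It therefore has all the stated properties. Along any trajectory from $y_0$, we have $q\ge0$, and $z(t)=\int_0^tr$ is nonnegative and nondecreasing. In particular $V_\theta(y_0)\ge0$.

\medskip
\noindent\textbf{Good horizons.} Let $k$ be large. Use $u=0$ until time $3T_k$, then $u=1$ for a duration $\log(MT_k/16)$, then $u=0$ again. If we set $r=0$ in the equations, then $q=M$ until time $3T_k$, after which $q$ decreases to $16/T_k$ and stays there. By (\ref{eq:wave}), $b(t)\le q(t)$ up to time $T_{k+1}/3$. So on that interval this is the true solution, and $z=0$. Therefore
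\[
V_{\bar\theta_{T_{k+1}/3}}(y_0)\le\frac{3M\big(3T_k+\log(MT_k)\big)}{T_{k+1}}+\frac{16}{T_k}\longrightarrow0 .
\]

\noindent\textbf{Bad horizons.} Take any control, and let $\alpha$ be its average cost on $[0,2T_k]$. The intervals $[0,T_k-1]$ and $[T_k+1,2T_k]$ have length at least $2T_k/3$. So $q\le3\alpha$ at some time in the first, and $z\le3\alpha$ at some time in the second. Since $z$ is nondecreasing and $q'\le z'$, we have $z\le3\alpha$ and $q\le6\alpha$ throughout $I=[T_k-1,T_k+1]$.

By Duhamel's formula, $\|v(t)-e^{tA}\mathbf 1\|\le\sqrt M\,z(t)$. With (\ref{eq:wave}), this gives $r\ge\frac25-(3M+9)\alpha$ on $I$. But $\int_Ir\le z(T_k+1)\le3\alpha$. Hence
\[
V_{\bar\theta_{2T_k}}(y_0)\ge\frac4{5(6M+21)}\qquad\text{for all }k ,
\]
and the values do not converge. \qed

\subsection{Proof of Theorem \ref{thm:common}}

\noindent\textbf{Part A: convergence of the values.} Let $v^-\le v^+$ be the lower and upper limits of $V_\theta(y_0)$ as $\tau(\theta)\to0$. Let $R=\{\xi(t):\xi\in\T(y_0),\ t\ge0\}$.

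Take evaluations along which the values tend to $v^-$, and optimal trajectories $\xi_j$ for them. Consider the images of these evaluations under $t\mapsto\xi_j(t+\cdot)$. As in Part A of the proof of Theorem \ref{thm:main}, a limit point is a shift-invariant $m\in\Delta(\T)$, with $\xi(0)\in\overline R$ almost surely and $\int g(\xi(0))\,dm(\xi)=v^-$. By invariance,
\begin{equation}\label{eq:stat}
\int\gamma_\theta(\xi)\,dm(\xi)=v^-\qquad\text{for every }\theta .
\end{equation}

Now choose $\theta_j$ with $\tau(\theta_j)\to0$ and $V_{\theta_j}(y_0)\to v^+$. We claim that
\begin{equation}\label{eq:claim}
\liminf_j\gamma_{\theta_j}(\xi)\ge v^+\qquad\text{for every }\xi\in\T\text{ with }\xi(0)\in\overline R .
\end{equation}
If $\xi(0)\in R$ is reached at time $s$, concatenation gives $\gamma_{\theta_j}(\xi)\ge V_{\theta_j*\delta_s}(y_0)$, and the right side tends to $v^+$.

In general, let $\varphi$ be associated with $\xi$, and put $\Psi_j=\int\varphi(t,\cdot)\,d\theta_j(t)$. By (W3) and the Krein--\v Smulian theorem, these functions lie in a weakly compact subset of $C(Y)$. Pass to a subsequence along which $\gamma_{\theta_j}(\xi)$ tends to its lower limit and $\Psi_j$ converges weakly to some $\Psi\in C(Y)$. By (W2) and the case just treated, $\Psi\ge v^+$ on $R$. By continuity, $\Psi\ge v^+$ on $\overline R$. By (W1), $\Psi(\xi(0))=\lim_j\gamma_{\theta_j}(\xi)$, which proves (\ref{eq:claim}).

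Fatou's lemma, (\ref{eq:stat}) and (\ref{eq:claim}) give $v^-\ge v^+$. Call the common value $v$.

\medskip
\noindent\textbf{Part B: a robust control.} We use the minimax argument of \cite{Li}. Fix $\eps>0$, and choose $T$ such that $V_\theta(y_0)\le v+\eps$ whenever $\tau(\theta)\le1/T$. For a finite set $J\subset\R_+$, consider the compact convex set
\[
\Big\{\Big(\int\gamma_{\bar\theta_T*\delta_t}\,dP\Big)_{t\in J}:P\in\Delta(\T(y_0))\Big\}\subset\R^J .
\]
If it did not meet $(-\infty,v+\eps]^J$, strict separation would give $\mu\in\Delta(J)$ with $V_{\bar\theta_T*\mu}(y_0)>v+\eps$. This is impossible, by (\ref{eq:tau}).

By compactness of $\Delta(\T(y_0))$, one $P$ therefore satisfies $\int\gamma_{\bar\theta_T*\delta_t}\,dP\le v+\eps$ for all $t\ge0$. Integrating in $t$ gives $\int\gamma_{\bar\theta_T*\theta}\,dP\le v+\eps$ for every $\theta$. By (\ref{eq:conv}), $\int\gamma_\theta\,dP\le v+2\eps$ when $\tau(\theta)$ is small. \qed

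\begin{remark}\label{rem:recover}
Consider a compact nonexpansive problem in the sense of \cite{Li}; here $U$ need not be convex. Let $\T_0$ be the set of its trajectories in the invariant set $Y$. Let $\T$ be the closure of $\T_0$, which is compact by Ascoli's theorem. By \cite[Proposition 3.7]{QR}, each $\xi\in\T_0$ can be followed forever, from any $y\in Y$, at distance at most $|y-\xi(0)|$.

Fix a dense sequence in $\T_0$, a point $y$ and $\alpha>0$. Given $\xi\in\T$, follow on each interval $[n,n+1]$ the first term of the sequence that is $2^{-n-2}\alpha$-close to $\xi(n+\cdot)$ on $[0,1]$. This concatenation device is also from \cite{Li}. It produces a control that is Borel in $\xi$, and whose trajectory from $y$ stays within $|y-\xi(0)|+\alpha$ of $\xi$.

It follows that $\T$ is stable under concatenation and has the same values as $\T_0$, and that random controls approximate probabilities on $\T(y_0)$ uniformly in time. Letting $\alpha\to0$ gives (W2) for $\varphi(t,y)=g(\xi(t))+\omega(|y-\xi(0)|)$, where $\omega$ is a continuous nondecreasing modulus of continuity of $g$. This family satisfies (W1) and is even precompact in norm. So Theorem \ref{thm:common} applies. Using it at the points of a finite net of $Y$ gives a threshold $\eta$ that does not depend on $y_0$, as in \cite{LQR,Li}.
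\end{remark}

\end{document}
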